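\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\title[Optimal dividends by Pitman's transform]{Optimal Dividends under Stochastic Discounting:\\ a Proof by Pitman's Transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Bandini, De Angelis, Ferrari and Gozzi on optimal dividends. The surplus is a Brownian motion with positive drift. Dividends are discounted at the rate $\rho(R)$, where $R$ is an independent Cox--Ingersoll--Ross process and $\rho$ is continuous, nondecreasing and bounded below by a positive constant or a positive multiple of the identity. The theorem states that the value function is the integral of an optimal stopping value, and that it is optimal to reflect the surplus at the stopping boundary. We use Pitman's transform to write the payoff of every dividend strategy as an integral of stopping payoffs, and the theorem follows by comparing integrands. No differentiability, differential equation or verification argument is involved, and the Feller condition is not needed. When $\rho$ is also locally Lipschitz on $(0,\infty)$, we then recover the continuity of the boundary and the variational inequality.
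\end{abstract}

\maketitle

\section{Introduction}

\subsection{The Problem}
A firm with initial surplus $z$ earns $X_t=\mu t+\sigma B_t$ by time $t$, where $\mu,\sigma>0$ and $B$ is a Brownian motion. It pays dividends until its surplus falls to a level $\alpha$. A payment at time $t$ is discounted by $\Gamma_t=\exp(-\int_0^t\rho(R_s)ds)$, where $R$ is a Cox--Ingersoll--Ross (CIR) process started at $r$ and independent of $B$. Let $V(r,z)$ be the largest expected present value of the dividends.

Bandini, De Angelis, Ferrari and Gozzi \cite{BDFG} solved this problem in terms of a stopping problem. With $\lambda=2\mu/\sigma^2$ and $S_t=\sup_{s\le t}(-X_s)$, put
\begin{equation}\label{eq:Ub}
U(r,z):=\sup_\tau\E\big[\Gamma_\tau\, e^{\lambda(S_\tau-(z-\alpha))^+}\big],\qquad
b(r):=\sup\{z\ge\alpha:\ U(r,z)>1\},
\end{equation}
where $\tau$ ranges over stopping times and $\sup\varnothing=\alpha$. Their main result \cite[Thm.~4.3]{BDFG} says that $V(r,z)=\int_\alpha^zU(r,y)dy$, and that it is optimal to pay just enough to keep the surplus below $b(R_t)$. They assume the Feller condition for $R$, and monotonicity, a lower bound and a weighted Lipschitz condition for $\rho$.

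\subsection{Methodology and Results}
The proof in \cite{BDFG} shows that $\int_\alpha^zU(r,y)dy$ is smooth enough for a verification theorem. It requires probabilistic regularity of the boundary, estimates on the CIR flow, global $C^1$ regularity of $U$, a Robin condition at $\alpha$, and the computation of a weak second derivative in $r$.

We replace these steps, and the verification theorem, by one identity. To \emph{every} admissible strategy $D$ we attach explicit stopping times $\zeta^y$ such that, for $\alpha=0$,
\[
\E\Big[\int_{[0,\tau^D]}\Gamma_t\,dD_t\Big]=\int_0^z\E\big[\Gamma_{\zeta^y}\,e^{\lambda(S_{\zeta^y}-y)^+}\big]dy,
\]
where $\tau^D$ is the ruin time (Theorem \ref{thm:rep}). Hence $V\le\int U$. When $D$ reflects the surplus at $b$, each $\zeta^y$ with $y<z$ is the optimal stopping time, and equality follows (Theorem \ref{thm:main}). Of the conditions on $\rho$ we keep only continuity, monotonicity and the lower bound (Assumption \ref{ass:rho}), and we drop the Feller condition.

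The identity comes from the following picture, drawn first without drift. Start a particle uniformly in $[0,z]$, drive it by $X$, and reflect it at zero with local time $\ell$. Drive the surplus by $X+2\ell$. Time reversal shows that, given the path of the surplus, the particle stays uniformly distributed below it. A dividend removes a slice from the top of the surplus, and we stop when the particle lies in that slice. Restoring the drift costs a Girsanov density, and replacing $X$ by $X+2\ell$ multiplies this density by $e^{\lambda\ell}$. This is the exponential in \eqref{eq:Ub}.

The continuity of $b$ and the variational inequality for $V$ are also among the results of \cite{BDFG}. They play no part in our proof of optimality. We derive them afterwards from linear elliptic theory, for $\rho$ locally Lipschitz on $(0,\infty)$ (Theorem \ref{thm:reg}). No result of \cite{BDFG} is used in this paper.

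\subsection{Related Literature}
For a constant discount rate the problem is solved explicitly in \cite{JS}. The link with stopping of a reflected process, rewarded through its local time, is due to De Angelis and Ekstr\"om \cite{DE}, who treat a finite horizon. It was developed in \cite{DeA,BDFG,DEO}. All four papers establish it by verification. For control problems without absorption, it is classical to slice a control into its level-crossing times and integrate the stopping payoffs; see \cite{KS84,BK}. Theorem \ref{thm:rep} is a version of that idea which allows for ruin.

The map $X\mapsto X+2\ell$ is Pitman's transform \cite{Pit}, and the uniform conditional law goes back to \cite{Pit,RP}. Couplings of this kind between absorbed and reflected diffusions are studied in \cite{AOW}. Our Lemma \ref{lem:rev} is not new. It is the driftless form of the Brownian Burke theorem of Harrison and Williams \cite{HW} and O'Connell and Yor \cite{OY}, and we include the usual proof by reversibility. Our contribution is to apply it to a controlled surplus, which we have not seen done before.

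\subsection{Plan of the paper}
Section \ref{sec:setting} states the problem and proves the identity. Section \ref{sec:OS} collects the few facts we need about $U$, and Section \ref{sec:sol} proves the main theorem. Section \ref{sec:reg} treats regularity, and Section \ref{sec:concl} comments on the scope of the method.

\section{Problem Setting and Representation Theorem}\label{sec:setting}

\subsection{Problem Formulation and Assumptions}
Let $(X,W)$ be the coordinate process on the space $\Omega$ of continuous planar paths starting at the origin. Under $\P$ we have $X_t=\mu t+\sigma B_t$, where $B$ and $W$ are independent standard Brownian motions. Let $\cF^\circ_t$ be generated by $(X_s,W_s)_{s\le t}$ and the null events that depend on $W$ alone. Adaptedness and stopping times refer to $\cF_t:=\bigcap_{s>t}\cF^\circ_s$.

Fix $k,\theta,\gamma>0$. The interest rate $R=R^r$ is the nonnegative strong solution of
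\[
dR_t=k(\theta-R_t)dt+\gamma\sqrt{R_t}\,dW_t,\qquad R_0=r\ge0.
\]
Both $R^r$ and $\Gamma_t=\Gamma^r_t:=\exp(-\int_0^t\rho(R^r_s)ds)$ are functions of $W$ alone. The next assumption is in force throughout.

\begin{assumption}\label{ass:rho}
We have $\mu,\sigma>0$. The function $\rho:\R_+\to\R_+$ is continuous and nondecreasing, and $\rho(r)\ge c_1+c_2r$ for some $c_1,c_2\ge0$ with $c_1+c_2>0$.
\end{assumption}

Fix $z\ge\alpha\ge0$. A strategy is an adapted $[0,\infty]$-valued process $D$ all of whose paths are nondecreasing and right-continuous. We set $D_{0-}=0$ and
\[
Z^D_t:=z+X_t-D_t,\qquad \tau^D:=\inf\{t\ge0:\ Z^D_t\le\alpha\}.
\]
We write $D\in\cA$ if, almost surely, no payment up to ruin exceeds the available surplus $Z^D_{t-}-\alpha$. Equivalently, $Z^D_{\tau^D}=\alpha$ a.s.\ on $\{\tau^D<\infty\}$. The payoff and the value are
\[
J(r,z;D):=\E\Big[\int_{[0,\tau^D]}\Gamma^r_t\,dD_t\Big],\qquad V(r,z):=\sup_{D\in\cA}J(r,z;D).
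\]

\begin{remark}
Using the $\P$-augmented filtration, as in \cite{BDFG}, changes nothing. If $D$ is adapted to it, choose nonnegative $\cF^\circ_q$-measurable versions $\widetilde D_q$ for rational $q$. Then $t\mapsto\inf_{q>t}\sup_{p\le q}\widetilde D_p$, with $p,q$ rational, is a strategy in our sense and is indistinguishable from $D$. Likewise, every stopping time of the augmented filtration is a.s.\ equal to one of ours.
\end{remark}

Changing $\alpha$ only translates $z$ and $b$. We therefore take $\alpha=0$ from now on, except in the statements of Theorems \ref{thm:main} and \ref{thm:reg}.

\subsection{Representation Theorem}
For $y\ge0$ define
\[
\ell^y_t:=(S_t-y)^+,\qquad K^y_t:=y+X_t+\ell^y_t,\qquad \Phi^y(X,W):=(X+2\ell^y,W).
\]
Thus $K^y\ge0$ is $y+X$ reflected at zero, and $\ell^y$ grows only when $K^y=0$. The map $\Phi^y:\Omega\to\Omega$ is $\cF_t/\cF_t$-measurable for every $t$.

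Let $\P^0$ be the law under which $X/\sigma$ and $W$ are independent standard Brownian motions. By Girsanov's theorem, $\P$ and $\P^0$ are equivalent on each $\cF_t$, with
\begin{equation}\label{eq:M}
\frac{d\P}{d\P^0}\Big|_{\cF_t}=M_t:=e^{\lambda X_t/2-\lambda\mu t/4},\qquad\text{and}\qquad M_t\circ\Phi^y=M_t\,e^{\lambda\ell^y_t}.
\end{equation}

\begin{lemma}\label{lem:rev}
For $t\ge0$ and every $\cF_t\otimes\mathcal B(\R_+)$-measurable $F\ge0$,
\begin{equation}\label{eq:rev}
\int_0^\infty\E^0\big[F(\Phi^y,K^y_t)\big]dy=\int_0^\infty\E^0\big[F(\,\cdot\,,x)\big]dx.
\end{equation}
\end{lemma}

\begin{proof}
First replace $\cF_t$ by $\cF^\circ_t$. Since $W$ is independent of $X$ and is unchanged by $\Phi^y$, we may then ignore it, by Fubini's theorem. We work under the $\sigma$-finite measure $dy\otimes\P^0$, drop the superscript $y$, and write $X':=X+2\ell=K-K_0+\ell$.

By L\'evy's theorem and Tanaka's formula \cite[Ch.~VI]{RY}, $K$ has the law of $|y+X|$ and, almost surely,
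\begin{equation}\label{eq:lt}
\ell_s=\lim_{\varepsilon\downarrow0}\frac{\sigma^2}{2\varepsilon}\int_0^s\one_{\{K_u<\varepsilon\}}du,\qquad s\ge0.
\end{equation}
So the pair $\big(K_0,(X_s)_{s\le t}\big)=\big(K_0,(K_s-K_0-\ell_s)_{s\le t}\big)$ is a measurable function of the path $(K_s)_{s\le t}$. Its law is Lebesgue measure times Wiener measure of variance $\sigma^2$.

The transition density of $K$ is symmetric and $K_0$ has Lebesgue measure as its law. Hence $(K_{t-s})_{s\le t}$ has the same law as $(K_s)_{s\le t}$. By \eqref{eq:lt} the reversed path has local time $\ell_t-\ell_{t-s}$, so the same function maps it to
\[
\big(K_t,\,(K_{t-s}-K_t-\ell_t+\ell_{t-s})_{s\le t}\big)=\big(K_t,\,(X'_{t-s}-X'_t)_{s\le t}\big).
\]
This pair therefore has the same product law. The involution $w\mapsto(w_{t-s}-w_t)_{s\le t}$ preserves Wiener measure, so $\big(K_t,(X'_s)_{s\le t}\big)$ has that law too. This is \eqref{eq:rev}.

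Finally, a set in $\cF_t$ differs from a set in $\cF^\circ_t$ by a $\P^0$-null set $N\in\cF^\circ_{t+1}$. The case just proved, at time $t+1$, shows that $\{\Phi^y\in N\}$ is $dy\otimes\P^0$-null. So \eqref{eq:rev} extends to $\cF_t$.
\end{proof}

Given $D\in\cA$, we run it on the transformed path and stop when the surplus meets $K^y$:
\begin{equation}\label{eq:zeta}
\zeta^y:=\inf\{t\ge0:\ \Delta^y_t\le0\},\qquad
\Delta^y_t:=Z^D_t\circ\Phi^y-K^y_t=z-y+\ell^y_t-D_t\circ\Phi^y.
\end{equation}
The process $\Delta^y$ is adapted and right-continuous, and it jumps only downwards. Hence $\zeta^y$ is a stopping time, jointly measurable in $(y,\omega)$, and $\zeta^y>t$ if and only if $\Delta^y>0$ on $[0,t]$. Note that $\zeta^y=0$ for $y\ge z$.

\begin{theorem}\label{thm:rep}
For all $r,z\ge0$ and $D\in\cA$,
\[
J(r,z;D)=\int_0^z\E\big[\Gamma^r_{\zeta^y}\,e^{\lambda\ell^y_{\zeta^y}};\ \zeta^y<\infty\big]dy.
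\]
\end{theorem}

\begin{proof}
Write $\tau=\tau^D$ and $Z=Z^D$. By \eqref{eq:M}, $Z_\tau=0$ on $\{\tau<\infty\}$ also $\P^0$-a.s.

\emph{Step 1.} We claim that, path by path,
\begin{equation}\label{eq:event}
\{\zeta^y>t\}=\{\tau\circ\Phi^y>t\}\cap\{K^y_t<Z_t\circ\Phi^y\}.
\end{equation}
The inclusion $\subseteq$ holds because $K^y\ge0$. For the converse, take a path in the right-hand side and $s\le t$. Let $u$ be the first zero of $K^y$ in $[s,t]$, or $u=t$ if there is none. In both cases $\Delta^y_u>0$. Since $\ell^y$ is constant on $[s,u]$, \eqref{eq:zeta} gives $\Delta^y_s\ge\Delta^y_u>0$. This proves \eqref{eq:event}.

Let $\xi\ge0$ be bounded and $\cF_t$-measurable. Lemma \ref{lem:rev} with $F(\cdot,x)=\xi\one_{\{\tau>t,\ x<Z_t\}}$ now gives
\begin{equation}\label{eq:mass}
\int_0^z\E^0\big[\xi\circ\Phi^y;\ \zeta^y>t\big]dy=\E^0[\xi Z_t;\ \tau>t]=\E^0[\xi Z_{t\wedge\tau}].
\end{equation}

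\emph{Step 2.} Let $s<t$, and let $\xi\ge0$ be bounded and $\cF_s$-measurable. Subtract \eqref{eq:mass} at time $t$ from \eqref{eq:mass} at time $s$. As $X$ is a $\P^0$-martingale, we obtain
\[
\int_0^z\E^0\big[\xi\circ\Phi^y;\ s<\zeta^y\le t\big]dy=\E^0\big[\xi\,(D_{t\wedge\tau}-D_{s\wedge\tau})\big].
\]
Taking $t=0$ and $\xi=1$ in \eqref{eq:mass} also gives $\int_0^z\P^0(\zeta^y=0)dy=\E^0[D_0]$. By summation,
\begin{equation}\label{eq:H}
\int_0^z\E^0\big[(H\circ\Phi^y)_{\zeta^y};\ \zeta^y<\infty\big]dy=\E^0\Big[\int_{[0,\tau]}H_t\,dD_t\Big]
\end{equation}
whenever $H=\one_{\{0\}}+\sum_{j\ge0}\xi_j\one_{(j/n,(j+1)/n]}$ with each $\xi_j\ge0$ bounded and $\cF_{j/n}$-measurable. For $H\equiv1$ both sides are at most $z$. So dominated convergence extends \eqref{eq:H} to bounded continuous adapted $H\ge0$ with $H_0=1$, and monotone convergence removes the bound.

\emph{Step 3.} Take $H=M\Gamma$. By \eqref{eq:M}, $H\circ\Phi^y=M\Gamma e^{\lambda\ell^y}$. For a stopping time $\eta$ and an $\cF_\eta$-measurable $\xi\ge0$ we have $\E^0[M_\eta\xi;\eta<\infty]=\E[\xi;\eta<\infty]$. With $\eta=\zeta^y$, this turns the left-hand side of \eqref{eq:H} into the integral in the statement. With $\eta_a=\inf\{t:D_{t\wedge\tau}>a\}$, it turns the right-hand side into
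\[
\int_0^\infty\E^0[M_{\eta_a}\Gamma_{\eta_a};\ \eta_a<\infty]\,da=\int_0^\infty\E[\Gamma_{\eta_a};\ \eta_a<\infty]\,da=J(r,z;D).\qedhere
\]
\end{proof}

\section{The Auxiliary Optimal Stopping Problem}\label{sec:OS}

Put $G^{r,y}_t:=\Gamma^r_te^{\lambda\ell^y_t}$ and $G^{r,y}_\infty:=0$, so that $U(r,y)=\sup_\tau\E[G^{r,y}_\tau]$. This is the function $U$ of \cite{BDFG}. There $-X_t$ is replaced by $-\mu t+\sigma B_t$, which has the same law, and the filtration is generated by $(K^y,W)$, which determines $(X,W)$ by \eqref{eq:lt}.

We only have to check that general stopping theory applies. By the comparison theorem for one-dimensional equations \cite[Ch.~IX, \S3]{RY}, $R^r\le R^{r'}$ a.s.\ when $r\le r'$. Hence $G^{r,y}$ is nonincreasing in $r$ and $y$, and $G^{r,y}\le G^{0,0}$.

\begin{lemma}\label{lem:U}
We have $h:=\E[\sup_tG^{0,0}_t]<\infty$, and $G^{0,0}_t\to0$ a.s.\ as $t\to\infty$. The function $U$ is continuous on $\R_+^2$, nonincreasing in each variable, and satisfies $1\le U\le h$.
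\end{lemma}

\begin{proof}
There are $C,\delta>0$ with $\E[\Gamma^0_t]\le Ce^{-\delta t}$. This is clear if $c_1>0$. If $c_2>0$, put $\beta=(k^2+2\gamma^2c_2)^{1/2}>k$. The CIR bond formula \cite[Sec.~6.3.4]{JYC} gives
\[
\E\big[e^{-c_2\int_0^tR^0_sds}\big]=\bigg(\frac{2\beta e^{(\beta+k)t/2}}{(\beta+k)(e^{\beta t}-1)+2\beta}\bigg)^{2k\theta/\gamma^2}\le\big(2e^{-(\beta-k)t/2}\big)^{2k\theta/\gamma^2}.
\]
Next, $e^{-\lambda X}$ is a $\P$-martingale with running maximum $e^{\lambda S}$. Doob's $L^p$ inequality yields $\E[e^{\lambda S_t}]\le\frac p{p-1}e^{(p-1)\lambda\mu t}$ for $p>1$. Choose $p$ with $(p-1)\lambda\mu<\delta$. By independence,
\[
\sum_{n\ge0}\E\Big[\sup_{n\le t\le n+1}G^{0,0}_t\Big]\le\sum_{n\ge0}\E[\Gamma^0_n]\,\E[e^{\lambda S_{n+1}}]<\infty.
\]
This proves the first two assertions. The monotonicity and the bounds for $U$ follow at once.

For continuity it suffices to consider $(r_n,y_n)\to(r,y)$ with $r_n$ monotone. Then $R^{r_n}$ is monotone in $n$ and $\E|R^{r_n}_t-R^r_t|=|r_n-r|e^{-kt}$, so $R^{r_n}\to R^r$ a.e.\ for $dt\otimes\P$. Thus, almost surely, $G^{r_n,y_n}\to G^{r,y}$ locally uniformly in time. The convergence is uniform because $G^{0,0}_t\to0$. By dominated convergence, $|U(r_n,y_n)-U(r,y)|\le\E[\sup_t|G^{r_n,y_n}_t-G^{r,y}_t|]\to0$.
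\end{proof}

It follows that $\{U=1\}=\{(r,y):y\ge b(r)\}$ and that this set is closed. So $b:\R_+\to[0,\infty]$ is lower semicontinuous and nonincreasing.

We now use the basic theorem of Markovian stopping (\cite[Sec.~3.3]{Sh}; see also \cite[Sec.~2.2]{PS}). Let $Y$ be a continuous strong Markov process and $g$ a continuous function. Suppose that, from every starting point, $\sup_t|g(Y_t)|$ is integrable and $g(Y_t)$ has an a.s.\ limit, which serves as the reward for never stopping. If the value function $u$ is continuous, then the first entry time $\tau_*$ of $Y$ into $\{u=g\}$ is optimal. Moreover $u(Y_t)$ is a supermartingale and $u(Y_{t\wedge\tau_*})$ is a martingale.

Apply this to $Y=(R^r,K^y,aG^{r,y})$, $a>0$, with $g$ the third coordinate. The value is $aU(r,y)$, and Lemma \ref{lem:U} supplies the hypotheses. We obtain
\begin{equation}\label{eq:opt}
U(r,y)=\E\big[G^{r,y}_{\tau^y_*}\big],\qquad\text{where}\quad\tau^y_*:=\inf\{t\ge0:\ K^y_t\ge b(R^r_t)\}.
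\end{equation}

\section{Solution to the dividend problem}\label{sec:sol}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:rho} hold, and let $U$ and $b$ be given by \eqref{eq:Ub}. For all $r\ge0$ and $z\ge\alpha$, the strategy
\[
D^*_t:=\sup_{0\le s\le t}\big[z+X_s-b(R^r_s)\big]^+,\qquad t\ge0,
\]
is admissible, and
\[
V(r,z)=J(r,z;D^*)=\int_\alpha^zU(r,y)\,dy.
\]
\end{theorem}

\begin{proof}
Take $\alpha=0$. Theorem \ref{thm:rep} gives $J(r,z;D)\le\int_0^zU(r,y)dy$ for every $D\in\cA$.

We check that $D^*\in\cA$. The function $s\mapsto z+X_s-b(R_s)$ is upper semicontinuous, so the supremum defining $D^*_t$ is attained and $D^*$ is right-continuous. For $a>0$, the event $\{D^*_t\ge a\}$ says that the continuous process $(R,X)$ meets a closed set by time $t$, so $D^*$ is adapted. If $D^*$ jumps at $t$, then $Z^{D^*}_t=b(R_t)\ge0$. Hence $D^*$ is admissible.

It remains to identify the times \eqref{eq:zeta} for $D=D^*$. Fix $y<z$ and put $N_t:=z-y+\ell^y_t$, which is positive and nondecreasing. Since $z+X+2\ell^y=K^y+N$, we have
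\[
\Delta^y_t=N_t-\max_{s\le t}\big[K^y_s-b(R_s)+N_s\big]^+.
\]
If $K^y_t\ge b(R_t)$, then $\Delta^y_t\le0$. Conversely, if $\Delta^y_t\le0$, then some $s\le t$ satisfies $K^y_s-b(R_s)\ge N_t-N_s\ge0$. Therefore $\zeta^y=\tau^y_*$. Theorem \ref{thm:rep} and \eqref{eq:opt} give $J(r,z;D^*)=\int_0^zU(r,y)dy$.
\end{proof}

\section{The Free Boundary and the Variational Inequality}\label{sec:reg}

The main theorem is now proved. This section recovers the regularity that accompanies it in \cite{BDFG}. Let $\cO:=(0,\infty)\times(\alpha,\infty)$ and
\[
\cL f:=\tfrac12\sigma^2f_{zz}+\mu f_z+\tfrac12\gamma^2rf_{rr}+k(\theta-r)f_r.
\]
The additional hypothesis below is implied by \cite[Assumption 2.1]{BDFG}.

\begin{theorem}\label{thm:reg}
Let Assumption \ref{ass:rho} hold, and let $\rho$ be locally Lipschitz on $(0,\infty)$. Then $b:\R_+\to(\alpha,\infty]$ is continuous, nonincreasing, and finite on $(0,\infty)$. Moreover $V\in C(\overline\cO)\cap C^2(\cO)$, $V(\cdot,\alpha)=0$, and
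\begin{equation}\label{eq:HJB}
(\cL-\rho)V=-\rho(r)\,(z-b(r))^+\quad\text{in }\cO.
\end{equation}
We have $V_z>1$ for $z<b(r)$ and $V_z=1$ for $z\ge b(r)$. In particular, $\max\{(\cL-\rho)V,\,1-V_z\}=0$ in $\cO$.
\end{theorem}

In $\cO$ the operator $\cL$ is elliptic with smooth coefficients. We use two standard facts, for continuous functions $u$ and $f$ on an open subset of $\cO$.
\begin{itemize}
\item[(E1)] Suppose that $u(r,z)\ge\E\big[\Gamma_\eta u(R_\eta,z+X_\eta)+\int_0^\eta\Gamma_tf(R_t,z+X_t)dt\big]$ for every $(r,z)$, whenever $\eta$ is the exit time from a sufficiently small disc centred there. Then $(\cL-\rho)u+f\le0$ in distributions. The same holds with both inequalities reversed. Indeed, It\^o's formula for test functions gives the inequality in the viscosity sense, and viscosity sub- and supersolutions of such linear equations are distributional ones \cite{Ishii}.
\item[(E2)] If the distribution $\cL u$ is a locally bounded function, then $u\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and so $u\in C^1$. If $\cL u$ is locally Lipschitz, then $u\in C^2$. See \cite[Ch.~13]{Tay}.
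\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Take $\alpha=0$ and let $\cC:=\{U>1\}\cap\cO$. The assertions on $V_z$, on $V(\cdot,0)$ and on the continuity of $V$ follow from Theorem \ref{thm:main} and Lemma \ref{lem:U}.

\emph{Step 1: $b$ is positive, and finite on $(0,\infty)$.} We argue as in \cite{DE,BDFG}. Let $\eta$ be the first time $R^r$ reaches $r+1$. Stopping at $t\wedge\eta$ gives
\[
U(r,0)\ge e^{-\rho(r+1)t}\big(1+\lambda\P(\eta>t)\E[S_t]\big).
\]
Since $\E[S_t]\ge\sigma\sqrt{2t/\pi}-\mu t$, this exceeds $1$ for small $t$. Thus $b(r)>0$.

Suppose that $b(r_0)=\infty$ for some $r_0>0$. Take $0<r<r_0$ and let $\eta:=1\wedge\inf\{t:R^r_t\ge r_0\}$. Then $\eta\le\tau^y_*$, so $1\le U(r,y)=\E[G^{r,y}_\eta U(R_\eta,K^y_\eta)]$ for all $y$. The definition of $U$ gives $U(\cdot,y)\le1+he^{-\lambda y}$. Letting $y\to\infty$, we get $1\le\E[\Gamma_\eta]$ by dominated convergence. This is false, because $\rho>0$ on $(0,\infty)$.

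\emph{Step 2: the equation for $U$.} Let $\eta$ be the exit time from a small disc centred at $(r,y)\in\cO$. Up to time $\eta$ we have $\ell^y=0$ and $K^y=y+X$. We claim that
\[
0\le U(r,y)-\E\big[\Gamma_\eta U(R_\eta,K^y_\eta)\big]\le\E\Big[\int_0^\eta\Gamma_t\,\rho(R_t)dt\Big],
\]
with equality on the left if the closed disc lies in $\cC$. The left inequality and its equality case are the supermartingale and martingale properties from Section \ref{sec:OS}. For the right one, apply the martingale property at $\eta\wedge\tau^y_*$. On $\{\tau^y_*<\eta\}$ the stopped martingale equals $\Gamma_{\tau^y_*}=\Gamma_\eta+\int_{\tau^y_*}^\eta\Gamma_t\rho(R_t)dt$, and $U\ge1$ gives the claim.

By (E1), $-\rho\le(\cL-\rho)U\le0$ in $\cO$, and $(\cL-\rho)U=0$ in $\cC$. By (E2), $U\in W^{2,p}_{\rm loc}(\cO)\subset C^1(\cO)$ and $U\in C^2(\cC)$. The first and second derivatives of $U$ vanish a.e.\ on the level set $\{U=1\}$, so
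\begin{equation}\label{eq:PDEU}
(\cL-\rho)U=-\rho(r)\one_{\{z>b(r)\}}\quad\text{a.e.\ in }\cO.
\end{equation}

\emph{Step 3: $b$ is continuous.} Being nonincreasing and lower semicontinuous, $b$ is right-continuous. Suppose that $b(r_0-)>b(r_0)$ for some $r_0>0$. Choose $b(r_0)<z_1<z_2<z_2+\varepsilon<b(r_0-)$ and put $w(r,z):=U(r,z+\varepsilon)-U(r,z)$.

The function $U(r,\cdot)$ is a supremum of convex functions, so it is convex. It exceeds $1$ below $b(r)$ and equals $1$ from $b(r)$ on, so it is strictly decreasing on $[0,b(r)]$. Hence $w<0$ and $(\cL-\rho)w=0$ in $(r_0/2,r_0)\times(z_1,z_2)$, while $w=0$ on $[r_0,\infty)\times(z_1,z_2)$. By Hopf's lemma \cite[Lemma 3.4]{GT}, a negative solution has positive outward derivative at a smooth boundary point where it vanishes. Thus $w_r(r_0,z)>0$ for $z\in(z_1,z_2)$. But $w$ is $C^1$ and vanishes to the right of $r_0$, a contradiction.

\emph{Step 4: the equation for $V$.} Let $\eta$ be the exit time from a disc centred at $(r,z)$ whose closure lies in $\cC$. The strategy $D^*$ pays nothing up to $\eta$, and from then on it is the same barrier strategy started at $(R_\eta,z+X_\eta)$. Theorem \ref{thm:main} and the strong Markov property give $V(r,z)=\E[\Gamma_\eta V(R_\eta,z+X_\eta)]$. By (E1), $(\cL-\rho)V=0$ in $\cC$.

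Consider the distribution $T:=(\cL-\rho)V+\rho(r)(z-b(r))^+$ on $\cO$. Since $V_z=U$, \eqref{eq:PDEU} gives $\partial_zT=0$. Also $T=0$ in $\cC$, which contains $(0,n)\times(0,b(n))$ for every $n$. As $b(n)>0$, it follows that $T=0$ in $\cO$, which is \eqref{eq:HJB}.

Now $V\in C^1(\cO)$ by (E2). The derivatives $V_{zz}=U_z$ and $V_{zr}=U_r$ are continuous by Step 2. Finally, \eqref{eq:HJB} and Step 3 show that $V_{rr}$ is continuous.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

The proof of Theorem \ref{thm:rep} uses only that $\Gamma$ is a nonnegative continuous adapted functional of $W$ with $\Gamma_0=1$. The identity therefore holds for any such discount factor, Markovian or not. In the proof of Theorem \ref{thm:main}, the CIR dynamics serve only to obtain Lemma \ref{lem:U} and \eqref{eq:opt}.

Independence of $B$ and $W$ is what allows $\Phi^y$ to change the surplus while leaving the discount factor fixed. We make no claim about the correlated model raised in \cite[Sec.~5.3]{BDFG}.

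\begin{thebibliography}{99}

\bibitem{AOW} T.~Assiotis, N.~O'Connell, J.~Warren, \emph{Interlacing diffusions}, arXiv:1607.07182.

\bibitem{BK} F.~M.~Baldursson, I.~Karatzas, \emph{Irreversible investment and industry equilibrium}, Finance Stoch. 1 (1997), 69--89.

\bibitem{BDFG} E.~Bandini, T.~De Angelis, G.~Ferrari, F.~Gozzi, \emph{Optimal dividend payout under stochastic discounting}, Math. Finance 32 (2022); arXiv:2005.11538.

\bibitem{DeA} T.~De Angelis, \emph{Optimal dividends with partial information and stopping of a degenerate reflecting diffusion}, Finance Stoch. 24 (2020), 71--123.

\bibitem{DE} T.~De Angelis, E.~Ekstr\"om, \emph{The dividend problem with a finite horizon}, Ann. Appl. Probab. 27 (2017), 3525--3546.

\bibitem{DEO} T.~De Angelis, E.~Ekstr\"om, M.~Olofsson, \emph{The maximality principle in singular control with absorption and its applications to the dividend problem}, arXiv:2206.11534.

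\bibitem{GT} D.~Gilbarg, N.~S.~Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.

\bibitem{HW} J.~M.~Harrison, R.~J.~Williams, \emph{On the quasireversibility of a multiclass Brownian service station}, Ann. Probab. 18 (1990), 1249--1268.

\bibitem{Ishii} H.~Ishii, \emph{On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions}, Funkcial. Ekvac. 38 (1995), 101--120.

\bibitem{JS} M.~Jeanblanc-Picqu\'e, A.~N.~Shiryaev, \emph{Optimization of the flow of dividends}, Russian Math. Surveys 50 (1995), 257--277.

\bibitem{JYC} M.~Jeanblanc, M.~Yor, M.~Chesney, \emph{Mathematical Methods for Financial Markets}, Springer, 2009.

\bibitem{KS84} I.~Karatzas, S.~E.~Shreve, \emph{Connections between optimal stopping and singular stochastic control I. Monotone follower problems}, SIAM J. Control Optim. 22 (1984), 856--877.

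\bibitem{OY} N.~O'Connell, M.~Yor, \emph{Brownian analogues of Burke's theorem}, Stochastic Process. Appl. 96 (2001), 285--304.

\bibitem{PS} G.~Peskir, A.~N.~Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

\bibitem{Pit} J.~W.~Pitman, \emph{One-dimensional Brownian motion and the three-dimensional Bessel process}, Adv. Appl. Probab. 7 (1975), 511--526.

\bibitem{RY} D.~Revuz, M.~Yor, \emph{Continuous Martingales and Brownian Motion}, 3rd ed., Springer, 1999.

\bibitem{RP} L.~C.~G.~Rogers, J.~W.~Pitman, \emph{Markov functions}, Ann. Probab. 9 (1981), 573--582.

\bibitem{Sh} A.~N.~Shiryaev, \emph{Optimal Stopping Rules}, Springer, 1978.

\bibitem{Tay} M.~E.~Taylor, \emph{Partial Differential Equations III: Nonlinear Equations}, 2nd ed., Springer, 2011.

\end{thebibliography}

\end{document}
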